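# On the existence of a Stein effect for concave balanced loss functions with unknown scale

Claude

*Autonomous unpublished manuscript*

**Summary**

Let $X\sim N_d(\theta,\sigma^2I_d)$ and $S\sim\sigma^2\chi^2_n$ be independent, with $\sigma$ unknown. We study the estimation of $\theta$ under the balanced loss $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$, where $0<\omega<1$, $\rho$ is non-decreasing and concave with $0<\rho'(0)<\infty$, and distances are not divided by $\sigma$. We prove that $X$ is inadmissible if and only if $d\ge3$ and an explicit integral converges. A second integral decides whether a Baranchik-type estimator can dominate $X$. For reflected normal $\rho$, the two conditions are $3\le d\le n-3$ and $3\le d<n/2$, so that the Stein effect has an upper critical dimension. For other choices of $\rho$, the effect appears, disappears and reappears as $d$ increases. Both tests extend to scale mixtures of normals under a moment condition. In the normal case with $d\geq 3$, we also find the exact order of the largest improvement at $\sigma=1$ when an upper bound on $\sigma$ is available.

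## 1. Introduction

A balanced loss (Zellner, 1994) charges an estimate both for its error and for its distance from a target estimator. For a mean $\theta\in\mathbb R^d$ and the target $X$, Marchand & Strawderman (2020) studied the two forms

$$\omega\,\rho(\|\delta-X\|^2)+(1-\omega)\,\rho(\|\delta-\theta\|^2) \tag{1.1}$$

and

$$\ell\big(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2\big). \tag{1.2}$$

They obtained estimators of Baranchik (1970) type that dominate $X$ for scale mixtures of normals, when $\rho'$ and $\ell'$ are completely monotone and $\rho'(0)<\infty$. Hobbad et al. (2021) extended the analysis, for $d\ge4$, to concave $\rho$ and $\ell$ and to spherically symmetric densities. These results build on work for unbalanced concave loss by Brandwein & Strawderman (1980) and Kubokawa et al. (2015).

In both of the balanced loss papers, the dominance results for nonlinear $\rho$ and $\ell$ require a known scale. For balanced squared error loss, an unknown scale causes no difficulty (e.g., Chung et al., 1999; Zinodiny et al., 2014): any number $n\ge1$ of residual degrees of freedom allows for an improvement on $X$ when $d\ge3$. Marchand & Strawderman (2020, Section 5) left the unknown scale case open, and expected corresponding results for analogues of (1.1) and (1.2).

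We determine how far such an extension can go. For the losses and models specified below, an improvement exists for all $d\ge3$ and $n\ge1$ under (1.2). The same holds under the version of (1.1) in which distances are divided by $\sigma$. It can fail under (1.1) itself, where errors are priced in their original units. Take the reflected normal loss (Spiring, 1993), with $\rho(t)$ proportional to $1-e^{-t/\alpha}$, which is the first example of Marchand & Strawderman. For every $\omega\in(0,1)$, $\alpha>0$ and $d\ge3$, we obtain the following.

| Degrees of freedom | Status of $X$ |
|---|---|
| $n\le d+2$ | admissible |
| $d+3\le n\le 2d$ | inadmissible, but not dominated by any Baranchik-type estimator |
| $n\ge 2d+1$ | dominated by a Baranchik-type estimator |

In particular, under this loss the mean of two observations from $N_d(\theta,\sigma^2I_d)$ is admissible in every dimension. Critical dimensions other than three are known in other problems (e.g., Portnoy, 1975; Brown, 1980). We are not aware of an earlier result of the present kind, in which the Stein effect is present for $d=3$ and is lost for larger $d$.

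The first threshold has a simple heuristic explanation. Moving away from $X$ on a bounded set of values of $(X,S)$ costs an amount of order $\sigma^{-(d+n)}$ for large $\sigma$, through the first term of (1.1). The most that shrinkage can earn at such a $\sigma$ is of order $\sigma^{-(2d+2)}$, and this has to cover the cost.

Section 2 sets out the model and two lemmas. Section 3 deals with loss (1.1). It contains the admissibility test (Theorem 1), matching bounds on the attainable improvement (Theorem 2), and the test for Baranchik-type estimators (Theorem 3). Section 4 treats the two losses for which no obstruction arises (Theorem 4). Our impossibility proofs end with a differential inequality, in the manner of Hodges & Lehmann (1951), Stein (1956) and Karlin (1958). Our constructions start from the tangent line inequality for concave losses used by Brandwein & Strawderman (1980).

## 2. Preliminary results

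### 2.1. Model and definitions

Write $v=\sigma^2$. We observe $(X,S)$ such that, conditionally on an unobserved $V>0$ with known distribution,

$$X\sim N_d(\theta,vVI_d)\quad\text{and}\quad S\sim vV\chi^2_n\quad\text{are independent.} \tag{2.1}$$

Here $d,n\ge1$, and both $\theta\in\mathbb R^d$ and $v>0$ are unknown. The normal case is $V=1$.

**Assumption 1.** $\mathbb E(V^5+V^{-5d/2})<\infty$.

This holds for the normal model, for finite scale mixtures of normals, and for Student models with more than ten degrees of freedom.

**Assumption 2.** $\rho$ is non-decreasing, concave and continuously differentiable on $[0,\infty)$, with $\rho(0)=0$ and $\rho'(0)=1$.

The last condition normalizes $0<\rho'(0)<\infty$. Complete monotonicity is not required.

We write estimators as $\delta=X+g(X,S)$ and denote the gain in risk by

$$D(\theta,v)=R\big((\theta,v),X\big)-R\big((\theta,v),\delta\big).$$

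The risk of $X$ is finite and does not depend on $\theta$. Randomized estimators are included in Theorems 1 and 2: one lets $g$ depend on an independent auxiliary variable, and the proofs are unchanged.

By a *Baranchik-type estimator* we mean any estimator

$$\Big(1-\frac{\phi(\|X\|^2,S)}{\|X\|^2}\Big)X,\qquad \phi\ge0,\quad \phi(t,s)\text{ non-decreasing in }t. \tag{2.2}$$

The function $\phi$ may be unbounded and may depend on $s$ in any measurable way. The James–Stein estimator and its positive part are of this form.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$, $n$, the loss, and the distribution of $V$.

### 2.2. Two lemmas

The function $\rho$ enters our criteria through

$$k(v)=\mathbb E\,\rho'(v\chi^2_{d+2}),\qquad v>0. \tag{2.3}$$

**Lemma 1.** *Let $\rho$ satisfy Assumption 2.*

**(a)** *The function $k$ is continuous and non-increasing, $0<k\le1$, and $v^{d/2+1}k(v)$ is non-decreasing.*

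**(b)** *For $Z\sim N_d(0,vI_d)$ and $y,g\in\mathbb R^d$,*

$$\mathbb E\rho(\|y+Z\|^2)-\mathbb E\rho(\|y+g+Z\|^2)\le k(v)\min\{2\|y\|\|g\|,\|y\|^2\}.$$

**Proof.** **(a)** The first claims follow from the corresponding properties of $\rho'$, which is positive near $0$. For the last one, $v^{d/2+1}k(v)$ is proportional to $\int_0^\infty\rho'(t)t^{d/2}e^{-t/(2v)}dt$.

**(b)** We have $\mathbb E\rho(\|y+Z\|^2)=P(\|y\|^2)$, where $P(u)=\mathbb E\rho\big(v\chi^2_d(u/v)\big)$. By its Poisson representation, the density $f_{d,\lambda}$ of $\chi^2_d(\lambda)$ satisfies

$$\partial_\lambda f_{d,\lambda}(t)=\tfrac12\{f_{d+2,\lambda}(t)-f_{d,\lambda}(t)\}=-\partial_tf_{d+2,\lambda}(t).$$

An integration by parts gives $P'(u)=\mathbb E\rho'\big(v\chi^2_{d+2}(u/v)\big)$. This lies in $[0,k(v)]$, because $\chi^2_{d+2}(\lambda)$ is stochastically increasing in $\lambda$. The difference in the statement is therefore at most $k(v)(\|y\|^2-\|y+g\|^2)_+$, which gives the bound. $\square$

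The next lemma is used only for Theorem 3, and is proved in the Appendix.

**Lemma 2.** *Let $\mu$ be a non-zero measure without atoms on $(0,\infty)$, such that $H(v)=\int e^{-t/(2v)}\mu(dt)$ is finite for all $v>0$. Set $J(v)=\int(t/v)^{1/4}e^{-t/(2v)}\mu(dt)$. Then*

$$\int_1^\infty\frac{J(v)}{vH(v)^2}\,dv<\infty.$$

## 3. Risk analysis for loss $\omega\rho(\|\delta-X\|^2)+(1-\omega)\rho(\|\delta-\theta\|^2)$

### A. The loss function and the test integrals

Throughout this section, the loss is (1.1) with $0<\omega<1$, and Assumptions 1 and 2 are in force. For $m>0$ and $1\le M\le\infty$, define

$$I_m(M)=\int_1^M\frac{dv}{v^{m/2+2}\,k(v)^2},\qquad I_m=I_m(\infty). \tag{3.1}$$

The two relevant values of $m$ are $d+n$ and $n+2$.

### B. Technical results

Lemmas 3 and 4 limit how far an estimator that is as good as $X$ can be from $X$. Lemmas 5 and 6 construct improvements. For an estimator $X+g$, we put $h=\min\{\|g\|,1\}$.

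**Lemma 3.** *Fix $v,\tau>0$, and suppose that $D(\theta,v)\ge0$ for all $\theta$. Let $\mathbb E$ refer to model (2.1) with $\theta\sim N_d(0,\tau I_d)$ independent of $V$, and set*

$$Y=\frac{vV}{\tau+vV}X,\qquad v^*=\frac{\tau vV}{\tau+vV}.$$

*Then*

$$\omega\,\mathbb E\rho(\|g\|^2)\le(1-\omega)\,\mathbb E\big[k(v^*)\min\{2\|Y\|\|g\|,\|Y\|^2\}\big], \tag{3.2}$$

*and consequently*

$$\mathbb Eh^2\le C\,\mathbb E\big[k(v^*)(\|Y\|h+\|Y\|^2h^2)\big]. \tag{3.3}$$

**Proof.** Averaging the inequality $D(\theta,v)\ge0$ over $\theta$ gives

$$\omega\,\mathbb E\rho(\|g\|^2)\le(1-\omega)\,\mathbb E\big[\rho(\|X-\theta\|^2)-\rho(\|X-\theta+g\|^2)\big],$$

with all terms finite. Conditionally on $(X,S,V)$, we have $X-\theta\sim N_d(Y,v^*I_d)$. Lemma 1(b) thus yields (3.2). For (3.3), note that $\rho(\|g\|^2)\ge\rho(1)h^2$ by concavity and monotonicity, and that the minimum in (3.2) is at most $2\|Y\|h+\|Y\|^2h^2$. $\square$

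**Lemma 4.** *Let $d\ge3$ and $1\le M\le\infty$. Suppose that $D(\theta,v)\ge0$ for all $\theta$ and all $v$ with $1\le v\le M$. Let $e(v)$ be the value of $\mathbb Eh^2$ in Lemma 3 when $\tau=v$. Then*

$$e(1)\le\frac{C}{1+I_{d+n}(M)}.$$

**Proof.** We may assume $e(1)>0$. Put $N=d+n\ge4$ and

$$Q=\frac{\|X\|^2}{1+V}+\frac SV,\qquad T=\frac Qv.$$

When $\tau=v$, the variable $T$ is $\chi^2_N$ and is independent of $V$. We have $\|Y\|^2\le vTV^2/(1+V)$, and Lemma 1(a) gives $k(v^*)\le k(v)(1+1/V)^{d/2+1}$. Hence

$$k(v^*)\|Y\|\le k(v)\sqrt{vT\Psi_1},\qquad k(v^*)\|Y\|^2\le k(v)\,vT\Psi_2,$$

where $\Psi_1=V(1+1/V)^{d+1}$ and $\Psi_2=V(1+1/V)^{d/2}$. By Assumption 1, $\mathbb E\Psi_1$ and $\mathbb E(T\Psi_2)^5$ are finite.

Apply the Cauchy–Schwarz inequality to the first term of (3.3), and Hölder's inequality with exponents $5$ and $5/4$ to the second. Since $h\le1$, we obtain

$$e(v)\le Ck(v)\Big\{\sqrt{v\,\mathbb E(Th^2)}+v\,e(v)^{4/5}\Big\},\qquad 1\le v\le M. \tag{3.4}$$

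Given $V$, the density of $(X,S)$ is $v^{-N/2}e^{-Q/(2v)}$ times a factor that does not involve $v$. It follows that

$$H(v):=v^{N/2}e(v)=\int e^{-t/(2v)}\mu(dt)$$

for a measure $\mu$ that does not depend on $v$. Thus $H$ is positive, smooth and increasing, and $\mathbb E(Th^2)=2v^{1-N/2}H'(v)$.

Divide (3.4) by $k(v)e(v)$, square both sides, and divide by $v^{N/2+2}$. This gives

$$\frac1{v^{N/2+2}k(v)^2}\le C\Big\{\frac{H'(v)}{H(v)^2}+v^{-3N/10}H(v)^{-2/5}\Big\}.$$

Since $3N/10\ge6/5$, integration over $[1,M]$ yields

$$I_N(M)\le C\{H(1)^{-1}+H(1)^{-2/5}\}.$$

The result follows because $H(1)=e(1)\le1$. $\square$

We now turn to improvements for $d\ge3$. For a bounded measurable $b\ge0$, consider

$$g(x,s)=-\,b(s)\Big(1+\frac{\|x\|^2}s\Big)^{-p}x. \tag{3.5}$$

We use two values of $p$, indexed by $j\in\{2,d\}$:

$$p=1\ \text{ for } j=2,\qquad p=\frac{3d+2}8\ \text{ for } j=d.$$

In both cases $1\le p\le j/2$ and $2p<d$. For $j=2$, the estimator is of Baranchik type. For $j=d$, we have $2p-1>d/2$, so that $g(\cdot,s)$ is square integrable on $\mathbb R^d$. This property lowers the cost of shrinkage at large $v$.

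**Lemma 5.** *Let $V=1$, $d\ge3$, $j\in\{2,d\}$, $m=n+j$ and $\lambda=\|\theta\|^2/v$. The estimator given by (3.5) satisfies*

$$(1+\lambda)^pD(\theta,v)\ge c\,vk(v)\inf_{v\le s\le2v}b(s)-C\min\Big\{v\sup_s b(s)^2,\ v^{-m/2}\!\int_0^\infty\! b(s)^2s^{m/2}ds\Big\}.$$

**Proof.** Let $Z=X-\theta$. By concavity, and since $\rho'\le1$,

$$D(\theta,v)\ge-2(1-\omega)\,\mathbb E\big[\rho'(\|Z\|^2)Z^\top g\big]-\mathbb E\|g\|^2. \tag{3.6}$$

*The first term.* Put $q(t)=\mathbb E\rho'(t+v\chi^2_2)$, so that

$$q(t)e^{-t/(2v)}=\frac1{2v}\int_t^\infty\rho'(u)e^{-u/(2v)}du.$$

An integration by parts, as in Berger (1975), gives

$$\mathbb E\big[\rho'(\|Z\|^2)Z^\top g\big]=v\,\mathbb E\big[q(\|Z\|^2)\operatorname{div}_xg\big].$$

Direct differentiation shows that

$$-\operatorname{div}_xg\ge(d-2p)\,b(s)(1+\|x\|^2/s)^{-p}.$$

We have $\mathbb Eq(\|Z\|^2)=k(v)$. Since $q$ is non-increasing, symmetry and the covariance inequality give $\mathbb E[q(\|Z\|^2)\|X\|^2]\le k(v)(\|\theta\|^2+dv)$. Jensen's inequality, applied with the weight $q(\|Z\|^2)/k(v)$, then shows that for $s\ge v$,

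$$\mathbb E\big[q(\|Z\|^2)(1+\|X\|^2/s)^{-p}\big]\ge k(v)(1+\lambda+d)^{-p}.$$

Now $S$ is independent of $X$, and $\mathbb P(v\le S\le2v)$ is a positive constant. The first term of (3.6) is therefore at least $c(1+\lambda)^{-p}vk(v)\inf_{[v,2v]}b$.

*The second term.* We have $\|g\|^2\le s\,b(s)^2(1+\|x\|^2/s)^{1-2p}$. We claim that, for each $s>0$,

$$\mathbb E(1+\|X\|^2/s)^{1-2p}\le C(s/v)^{j/2}(1+\lambda)^{-j/2}. \tag{3.7}$$

For $j=2$, let $K$ be Poisson with mean $\lambda/2$. The left side is at most

$$s\,\mathbb E\|X\|^{-2}=\frac sv\,\mathbb E\frac1{d-2+2K}\le\frac sv\,\mathbb E\frac1{1+K}\le\frac sv\min\{1,2/\lambda\}.$$

For $j=d$, the function $(1+\|x\|^2/s)^{1-2p}$ has Lebesgue integral $Cs^{d/2}$, and the density of $X$ is at most $Cv^{-d/2}$. This settles the case $\lambda\le1$. If $\lambda>1$, the density is at most $Cv^{-d/2}e^{-\lambda/8}$ on the ball $\|x\|\le\|\theta\|/2$. Outside this ball, the function is at most $\{4s/(v\lambda)\}^{d/2}$. This proves (3.7).

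Since $p\le j/2$, it follows that

$$\mathbb E\|g\|^2\le C(1+\lambda)^{-p}\,v^{-j/2}\,\mathbb E\big[b(S)^2S^{1+j/2}\big].$$

Bounding $b$ by its supremum gives the first entry of the minimum. Bounding the density of $S$ by $Cv^{-n/2}s^{n/2-1}$ gives the second. $\square$

**Lemma 6.** *In the setting of Lemma 5, suppose that*

$$\inf_{v\ge1}v^{m/2+1}k(v)>0. \tag{3.8}$$

*Let $1\le M\le\infty$ be such that $I_m(M)<\infty$. Put $\eta=1/(1+I_m(M))$ and*

$$b(s)=\begin{cases}\varepsilon\sqrt\eta,&0<s\le2,\\[2pt] \varepsilon\eta\big/\{s^{m/2+1}k(s/2)\},&2<s\le2M,\\[2pt] 0,&s>2M.\end{cases} \tag{3.9}$$

*There is an $\varepsilon>0$, not depending on $M$, such that $D(\theta,v)>0$ for all $\theta$ and all $v\le M$, and such that $D(0,1)\ge c\sqrt\eta$.*

*Condition (3.8) always holds for $j=d$. It holds for $j=2$ if $I_{n+2}<\infty$.*

**Proof.** By (3.8), $\sup b\le C\varepsilon\sqrt\eta$. Also,

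$$\int_0^\infty b(s)^2s^{m/2}ds\le C\varepsilon^2\{\eta+\eta^2I_m(M)\}\le C\varepsilon^2\eta.$$

For $v\le1$, Lemma 5 gives

$$(1+\lambda)^pD(\theta,v)\ge v\sqrt\eta\,(c\varepsilon-C\varepsilon^2).$$

For $1\le v\le M$ and $v\le s\le2v$, we have $b(s)\ge c\,\varepsilon\eta/\{v^{m/2+1}k(v)\}$. This follows from (3.8) when $s\le2$, and from $k(s/2)\le2^{d/2+1}k(v)$ when $s>2$. Lemma 5 now gives

$$(1+\lambda)^pD(\theta,v)\ge v^{-m/2}\eta\,(c\varepsilon-C\varepsilon^2).$$

Both assertions about $D$ follow on taking $\varepsilon$ small.

For $j=d$, (3.8) is a consequence of Lemma 1(a). For $j=2$, restrict the integral $I_m$ to $[v,2v]$. Since $k$ is non-increasing and $k\le1$,

$$I_m\ge \frac{c}{v^{m/2+1}k(v)^2}\ge \frac{c}{v^{m/2+1}k(v)},$$

which gives (3.8) when $I_m<\infty$. $\square$

### C. Admissibility and dominance results

**Theorem 1.** *Consider model (2.1) and loss (1.1), with $0<\omega<1$, under Assumptions 1 and 2. Then $X$ is inadmissible if and only if*

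$$d\ge3\qquad\text{and}\qquad I_{d+n}=\int_1^\infty\frac{dv}{v^{(d+n)/2+2}\,\{\mathbb E\rho'(v\chi^2_{d+2})\}^2}<\infty. \tag{3.10}$$

*When (3.10) holds, the estimator of Lemma 6 with $j=d$ and $M=\infty$ dominates $X$. It does so simultaneously for all distributions of $V$ under which $X$ has finite risk.*

**Proof.** Suppose that (3.10) holds. In the normal case, Lemma 6 gives $D(\theta,v)>0$ for all $(\theta,v)$. Conditioning on $V$ extends this to the mixtures.

For the converse, suppose that $D\ge0$ everywhere. We show that $g=0$ almost everywhere when (3.10) fails.

*The case $d\ge3$, $I_{d+n}=\infty$.* Lemma 4 with $M=\infty$ gives $e(1)=0$. Since $(X,S)$ has a positive density, $g=0$ almost everywhere.

*The case $d\le2$.* Apply Lemma 3 with $v=1$ and $\tau\ge1$, and now write $e(\tau)=\mathbb Eh^2$. Put $B=\tau/(\tau+V)$ and $T=\|X\|^2/(\tau+V)$. Then $T\sim\chi^2_d$ is independent of $V$, and $\|Y\|^2=V^2BT/\tau$. Since $k\le1$ and $\mathbb EV^4<\infty$, (3.3) and the Cauchy–Schwarz inequality give

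$$e(\tau)\le C\sqrt{\mathbb E(BTh^2)/\tau}+C\tau^{-1}\sqrt{e(\tau)}. \tag{3.11}$$

Define

$$H(\tau)=\tau^{d/2}e(\tau)=(2\pi)^{-d/2}\,\mathbb E\int h(x,S)^2B^{d/2}\exp\Big\{-\frac{\|x\|^2}{2(\tau+V)}\Big\}dx.$$

The distribution of $(S,V)$ does not depend on $\tau$, and $B$ increases with $\tau$. Hence $H'(\tau)\ge\frac12\tau^{d/2-1}\mathbb E(BTh^2)\geq 0$.

Suppose that $H(1)>0$. Then $e(\tau)\ge H(1)/\tau$, so the last term of (3.11) is $o(e(\tau))$ as $\tau\to\infty$. For large $\tau$, (3.11) therefore gives $H'(\tau)/H(\tau)^2\ge c\,\tau^{-d/2}$. The left side is integrable on $[1,\infty)$ and the right side is not. Thus $H(1)=0$, and $g=0$ almost everywhere. $\square$

For $d\ge3$, the obstruction comes from large values of the scale. The next result measures what remains of it when $v$ is known to be at most $M$.

**Theorem 2.** *Consider the normal case with $d\ge3$, and loss (1.1) with $0<\omega<1$ under Assumption 2. For $1\le M\le\infty$, let $G(M)$ be the supremum of $D(\theta,1)$ over all $\theta$ and over all estimators whose risk does not exceed that of $X$ at any parameter point with $v\le M$. Then*

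$$\frac c{\sqrt{1+I_{d+n}(M)}}\le G(M)\le\frac C{\sqrt{1+I_{d+n}(M)}},$$

*where $c$ and $C$ do not depend on $M$.*

**Proof.** The lower bound follows from Lemma 6 with $j=d$, and is trivial if $I_{d+n}(M)=\infty$.

For the upper bound, translation invariance allows us to take $\theta=0$. Since $0\le\rho'\le1$,

$$D(0,1)\le\mathbb E_{0,1}\big(\|X\|^2-\|X+g\|^2\big)_+\le\mathbb E_{0,1}\big[(2\|X\|+\|X\|^2)h\big]\le C(\mathbb E_{0,1}h^2)^{1/2}.$$

The $N_d(0,I_d)$ density is at most $2^{d/2}$ times the $N_d(0,2I_d)$ density. Thus $\mathbb E_{0,1}h^2\le2^{d/2}e(1)$, and Lemma 4 completes the proof. $\square$

**Theorem 3.** *Under the conditions of Theorem 1, let $d\ge3$. There exists a Baranchik-type estimator (2.2) that dominates $X$ if and only if*

$$I_{n+2}=\int_1^\infty\frac{dv}{v^{n/2+3}\,\{\mathbb E\rho'(v\chi^2_{d+2})\}^2}<\infty.$$

**Proof.** If $I_{n+2}<\infty$, use Lemma 6 with $j=2$ and $M=\infty$, and condition on $V$. The resulting estimator is (2.2) with $\phi(t,s)=s\,b(s)\,t/(s+t)$.

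Conversely, suppose that (2.2) dominates $X$. Let $a(s)=\lim_{t\to\infty}\phi(t,s)\in[0,\infty]$. The function $a$ is not almost everywhere zero, since the estimator would otherwise coincide with $X$.

Fix $v$. In Lemma 3, write $X=\sqrt{\tau+vV}\,W$, with $W\sim N_d(0,I_d)$ independent of $(S,V)$. As $\tau\to\infty$,

$$v^*\to vV,\qquad \tau\|g\|^2\to\frac{a(S)^2}{\|W\|^2},\qquad \tau\|Y\|\|g\|\to vVa(S),\qquad \tau\|Y\|^2\uparrow v^2V^2\|W\|^2.$$

Since $\rho$ is non-decreasing with $\rho'(0)=1$, we also have $\tau\rho(\|g\|^2)\to a(S)^2/\|W\|^2$, even where $a(S)=\infty$. Multiply (3.2) by $\tau$. Fatou's lemma on the left and dominated convergence on the right give

$$\frac\omega{d-2}\,\mathbb Ea(S)^2\le(1-\omega)\,\mathbb E\big[k(vV)\min\{2vVa(S),\,v^2V^2\|W\|^2\}\big].$$

In particular, $\mathbb Ea(S)^2$ is finite for every $v$.

By Lemma 1(a), $Vk(vV)\le k(v)(V+V^{-d/2})$. The variable $T=S/(vV)$ is $\chi^2_n$ and is independent of $V$, and $\mathbb ET^{-1/4}<\infty$. The Cauchy–Schwarz inequality and Assumption 1 therefore yield

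$$\{\mathbb Ea(S)^2\}^2\le C\,v^2k(v)^2\,\mathbb E\big[T^{1/4}a(S)^2\big]. \tag{3.12}$$

Set $H(v)=v^{n/2}\mathbb Ea(S)^2$ and $J(v)=v^{n/2}\mathbb E[T^{1/4}a(S)^2]$. These are the functions of Lemma 2 for a measure $\mu(dt)$ proportional to $\mathbb E[a(Vt)^2]\,t^{n/2-1}dt$. Inequality (3.12) becomes

$$\frac1{v^{n/2+3}k(v)^2}\le C\,\frac{J(v)}{vH(v)^2},$$

and Lemma 2 shows that $I_{n+2}<\infty$. $\square$

**Remark 1.** By Lemma 1(a), $k(v)\ge k(1)v^{-d/2-1}$ for $v\ge1$. Hence, for $d\ge3$ and every $\rho$ satisfying Assumption 2, $X$ is inadmissible when $n\ge d+3$, and is dominated by a Baranchik-type estimator when $n\ge2d+1$. Example 1 shows that neither bound can be lowered.

**Remark 2.** If $\rho$ is bounded, no scale equivariant estimator dominates $X$, whatever the values of $d$ and $n$. By Theorem 1, it suffices to consider $d\geq3$. The function $t\rho'(t)$ is bounded and tends to $0$ as $t\to\infty$, so

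$$vk(v)=d^{-1}\,\mathbb E\big[v\chi^2_d\,\rho'(v\chi^2_d)\big]\to0\qquad\text{as }v\to\infty.$$

For a dominating estimator, (3.4) then forces $e(v)\to0$. But $e(v)$ is non-decreasing when $g(ux,u^2s)=u\,g(x,s)$ for all $u>0$. Thus $g=0$ almost everywhere, a contradiction.

**Example 1 (reflected normal loss).** Let $\rho(t)=\alpha(1-e^{-t/\alpha})$. Then $k(v)=(1+2v/\alpha)^{-d/2-1}$, and the integrand of $I_m$ is of order $v^{d-m/2}$. Thus $I_m<\infty$ if and only if $m>2d+2$.

**(A)** By Theorems 1 and 3, $X$ is inadmissible if and only if $3\le d\le n-3$. It is dominated by a Baranchik-type estimator if and only if $3\le d<n/2$.

**(B)** In the normal case with $d\ge3$, Theorem 2 shows that as $M\to\infty$,

$$G(M)\asymp\begin{cases}M^{-(d+2-n)/4},&n\le d+1,\\ (\log M)^{-1/2},&n=d+2,\\ 1,&n\ge d+3.\end{cases}$$

**(C)** Take a sample of size $r$ from $N_d(\theta,\sigma^2I_d)$, with the sample mean as the target. Sufficiency reduces the problem to (2.1) with $n=(r-1)d$. For $r=2$, the sample mean is admissible in every dimension. For $r=3$ and $d\ge3$, it is inadmissible, yet no Baranchik-type estimator dominates it. For $r\ge4$ and $d\ge3$, some Baranchik-type estimator does.

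**Example 2.** Let $\rho'(t)=(1+t)^{-\kappa}$ with $\kappa\ge0$, which is completely monotone. The integral in the proof of Lemma 1(a) shows that $k(v)\asymp v^{-\min\{\kappa,\,d/2+1\}}$ as $v\to\infty$, with an additional factor $\log v$ when $\kappa=d/2+1$. By Theorem 1, for $d\ge3$, $X$ is admissible if and only if

$$n-2\le d\le4\kappa-2-n,$$

with at least one of the two inequalities strict.

**(A)** The range $\kappa\le1$ includes $\rho(t)=t$ and $\rho(t)=\log(1+t)$. Here $I_{n+2}<\infty$, so a Baranchik-type estimator dominates $X$ for all $d\ge3$ and $n\ge1$.

**(B)** For $\kappa=2$, that is, $\rho(t)=t/(1+t)$, $X$ is inadmissible if and only if $d\ge\max\{3,7-n\}$. A Baranchik-type improvement exists if and only if $d\ge3$ and $n\ge5$.

**(C)** For $\kappa=6$ and $n=8$, $X$ is admissible for $d\le2$, inadmissible for $3\le d\le5$, admissible for $6\le d\le14$, and inadmissible for $d\ge15$.

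## 4. Risk analysis for loss $\ell(\omega\|\delta-X\|^2+(1-\omega)\|\delta-\theta\|^2)$ and for standardized loss

The obstruction of Section 3 disappears if the two distances are combined as in (1.2), if $\omega=0$, or if distances are measured in units of $\sigma$. The last case corresponds to the loss

$$\omega\rho(\|\delta-X\|^2/\sigma^2)+(1-\omega)\rho(\|\delta-\theta\|^2/\sigma^2). \tag{4.1}$$

Part (a) below combines the reduction in Marchand & Strawderman (2020, Lemma 6) with the mixtures of uniform distributions on balls used by Brandwein & Strawderman (1978).

**Theorem 4.** *Consider model (2.1) under Assumption 1, with $d\ge3$, $n\ge1$ and $0\le\omega<1$. Let $\ell$ and $\rho$ satisfy Assumption 2. For all sufficiently small $\varepsilon>0$:*

**(a)** *the estimator $\big(1-(1-\omega)\varepsilon\min\{S,1\}/\|X\|^2\big)X$ dominates $X$ under loss (1.2);*

**(b)** *the estimator $\big(1-\varepsilon S/(S+\|X\|^2)\big)X$ dominates $X$ under loss (4.1).*

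**Proof.** **(a)** By conditioning on $V$, it suffices to treat the normal case. Put $a(s)=\varepsilon\min\{s,1\}$, $F(x)=x/\|x\|^2$, $g=-a(S)F(X)$ and $Z=X-\theta$. For the estimator $X+(1-\omega)g$, the argument of $\ell$ equals

$$(1-\omega)\|Z\|^2+(1-\omega)^2(2Z^\top g+\|g\|^2).$$

Let $K_v=\mathbb E\ell'((1-\omega)\|Z\|^2)$, and let $Z^*$ have density proportional to $\ell'((1-\omega)\|z\|^2)e^{-\|z\|^2/(2v)}$. By concavity,

$$D(\theta,v)\ge(1-\omega)^2K_v\{2A\,\mathbb Ea(S)-B\,\mathbb Ea(S)^2\}, \tag{4.2}$$

where $A=\mathbb E[Z^{*\top}F(\theta+Z^*)]$ and $B=\mathbb E\|\theta+Z^*\|^{-2}$.

The density of $Z^*$ is radial and non-increasing. We can thus write $Z^*=RU$, with $U$ uniform on the unit ball and independent of $R>0$. The divergence theorem gives

$$A=\mathbb E\Big[\frac{(d-2)R^2(1-\|U\|^2)}{2\|\theta+RU\|^2}\Big]\ge c\,\mathbb E\frac{R^2}{R^2+\|\theta\|^2}>0.$$

Given $R$, the mean of $\|\theta+RU\|^{-2}$ is at most $C/R^2$, and it is at most $4/\|\theta\|^2$ when $\|\theta\|\ge2R$. The covariance inequality then gives

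$$B\le C\,\mathbb E\Big[\frac{R^2}{R^2+\|\theta\|^2}\cdot\frac1{R^2}\Big]\le CA\,\mathbb ER^{-2}\le CA\,\mathbb E\|Z^*\|^{-2}.$$

For $v\le1$, we have $\mathbb E\|Z^*\|^{-2}\le\mathbb E\|Z\|^{-2}/K_1=C/v$. Moreover, $\mathbb E\|Z^*\|^{-2}$ is non-increasing in $v$, by monotone likelihood ratio. Hence $B\le CA/\min\{v,1\}$.

Finally, $\mathbb Ea(S)\ge c\varepsilon\min\{v,1\}$ and $\mathbb Ea(S)^2\le C\varepsilon^2\min\{v,1\}^2$. The term in braces in (4.2) is thus at least $A\min\{v,1\}(c\varepsilon-C\varepsilon^2)$, which is positive for small $\varepsilon$.

**(b)** The estimator is scale equivariant and the loss is scale invariant, so we may take $v=1$, where (4.1) coincides with (1.1). The proof of Lemma 5 is also valid for $\omega=0$. Apply that lemma conditionally on $V$, with $j=2$ and $b\equiv\varepsilon$, and use

$$\min\{1,V\}\le\frac{1+\|\theta\|^2}{1+\|\theta\|^2/V}\le\max\{1,V\}.$$

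This gives

$$(1+\|\theta\|^2)D(\theta,1)\ge c\varepsilon\,\mathbb E\big[\min\{V,V^2\}k(V)\big]-C\varepsilon^2\,\mathbb E\max\{V,V^2\},$$

which is positive for small $\varepsilon$. $\square$

## 5. Concluding remarks

With a known scale, losses (1.1) and (1.2) lead to parallel dominance results. With an unknown scale, the parallel breaks down. Under our assumptions, the Stein effect persists for (1.2) whenever $d\ge3$. For (1.1) with $\omega>0$, it is governed by the integral $I_{d+n}$, while the reach of Baranchik-type estimators is governed by $I_{n+2}$. Neither integral involves $\omega$, so an arbitrarily small weight on the target can turn an inadmissible $X$ into an admissible one.

We have not tried to optimize the moments in Assumption 1. In particular, our necessity results do not cover Laplace models or Student models with few degrees of freedom. Losses with $\rho'(0)=\infty$ are not covered either. The estimators of Lemma 6 attain the optimal order in Theorem 2, but we make no claim about their constants or their own admissibility.

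## Appendix

### Proof of Lemma 2

Split the integral defining $J(v)$ at $t=v$. The part over $t>v$ is at most $\int(t/v)e^{-t/(2v)}\mu(dt)=2vH'(v)$. Its contribution is therefore at most $2\int_1^\infty H'(v)H(v)^{-2}dv\le2/H(1)$.

Since $H$ is increasing, Fubini's theorem bounds the contribution of the part over $t\le v$ by

$$\int\mu(dt)\int_{\max\{t,1\}}^\infty\frac{(t/v)^{1/4}}{vH(v)^2}\,dv\le4\int\frac{\mu(dt)}{H(\max\{t,1\})^2}.$$

Let $F(t)=\mu((0,t])$, which is finite and continuous. Then $H(\max\{t,1\})\ge\max\{H(1),e^{-1/2}F(t)\}$. The substitution $x=F(t)$ bounds the last integral by

$$\int_0^\infty\frac{dx}{\max\{H(1),e^{-1/2}x\}^2}<\infty.\qquad\square$$

## References

Baranchik, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Annals of Mathematical Statistics*, 41, 642–645.

Berger, J. (1975). Minimax estimation of location vectors for a wide class of densities. *Annals of Statistics*, 3, 1318–1328.

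Brandwein, A. C. & Strawderman, W. E. (1978). Minimax estimation of location parameters for spherically symmetric unimodal distributions under quadratic loss. *Annals of Statistics*, 6, 377–416.

Brandwein, A. C. & Strawderman, W. E. (1980). Minimax estimation of location parameters for spherically symmetric distributions with concave loss. *Annals of Statistics*, 8, 279–284.

Brown, L. D. (1980). Examples of Berger's phenomenon in the estimation of independent normal means. *Annals of Statistics*, 8, 572–585.

Chung, Y., Kim, C. & Dey, D. K. (1999). A new class of minimax estimators of multivariate normal mean vectors under balanced loss function. *Statistics & Decisions*, 17, 255–266.

Hobbad, L., Marchand, É. & Ouassou, I. (2021). On shrinkage estimation of a spherically symmetric distribution for balanced loss functions. arXiv:2102.13083.

Hodges, J. L. & Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 13–22.

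Karlin, S. (1958). Admissibility for estimation with quadratic loss. *Annals of Mathematical Statistics*, 29, 406–436.

Kubokawa, T., Marchand, É. & Strawderman, W. E. (2015). On improved shrinkage estimators for concave loss. *Statistics & Probability Letters*, 96, 241–246.

Marchand, É. & Strawderman, W. E. (2020). On shrinkage estimation for balanced loss functions. *Journal of Multivariate Analysis*, 175, 104558. arXiv:1904.03171.

Portnoy, S. L. (1975). Admissibility of the best invariant estimator of one co-ordinate of a location vector. *Annals of Statistics*, 3, 448–450.

Spiring, F. A. (1993). The reflected normal loss function. *Canadian Journal of Statistics*, 21, 321–330.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1, 197–206.

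Zellner, A. (1994). Bayesian and non-Bayesian estimation using balanced loss functions. In *Statistical Decision Theory and Related Topics V*, Springer, 377–390.

Zinodiny, S., Rezaei, S. & Nadarajah, S. (2014). Bayes minimax estimation of the multivariate normal mean vector under balanced loss function. *Statistics & Probability Letters*, 93, 96–101.
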